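# OPTIMAL ORDER OF QUANTUM ONE-POINT AND MULTIPOINT ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A simple zero of a scalar analytic function $f$ is to be computed from a starting point and a bound on its error. We allow evaluations in quantum superposition, count oracle calls, and require success with probability $2/3$. We construct an iteration of order $2\cdot3^{n-1}$ from $n$ evaluations of $f$. We prove that no iteration with $n$ evaluations of $f$ or its derivatives has higher order. The classical optimum is $2^{n-1}$. For a nondegenerate stationary point computed from $n$ values of $f$, the optimal order is $\frac12[(1+\sqrt2)^n+(1-\sqrt2)^n]$.

We also treat algorithms with unlimited memory, on a fixed class of well-conditioned analytic problems. As the error $\eta$ tends to zero, the number of function values needed is proportional to $\ln\ln(1/\eta)$. In one variable the coefficient is $1/\ln3$ for zeros and $1/\ln(1+\sqrt2)$ for minima. For minima in $d$ variables it is $(1+o(1))\,d/\ln d$ as $d\to\infty$. For systems of $d$ equations we determine it within a factor $2+o(1)$.

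## TABLE OF CONTENTS

1. Introduction
2. Definitions
3. A Family of One-Point Iterations
4. Two Families of Multipoint Iterations
5. A Family of Iterations in Several Variables
6. A Barrier Theorem
7. Two Optimal Order Theorems
8. Algorithms with Memory
9. A Conjecture
10. Numerical Comparison

Appendix I, Appendix II, Bibliography

## 1. INTRODUCTION

We ask how much one evaluation can contribute to the solution of a non-linear equation. Kung and Traub [74] built iterations of order $2^{n-1}$ from $n$ evaluations and conjectured that no iteration without memory does better. Woźniakowski [76] and Wasilkowski [81] settled important cases, and Colbrook [26] proved the conjecture. Brent, Winograd and Wolfe [73] give related bounds with memory. In effect, a classical evaluation can double the number of correct digits and can do no more.

These proofs follow the sequence of points at which an algorithm evaluates $f$. A quantum algorithm has no such sequence, since each call may involve a superposition of arbitrarily many points. Jordan [05] showed that one such call yields a gradient. He suggested applications to root-finding and optimization, and left the size of the advantage open.

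We shall prove that a quantum evaluation can triple the number of correct digits and can do no more. We consider iterations which receive a bound on the starting error and succeed with probability $2/3$. For a scalar equation, the optimal order with $n$ evaluations is
$$2\cdot3^{n-1}.$$
Four evaluations give order 54, against the classical 8. The upper bound on the order permits superpositions of points and of derivative orders, any working precision, and any quantum computation between calls.

The iterations themselves are simple combinations of Jordan's algorithm with classical schemes. Our main work is to show that nothing is better. Theorem 6.1 does this in any number of variables. It converts a purely classical statement, about polynomials with prescribed zeros and vanishing slopes, into a lower bound for adaptive quantum algorithms.

Quantum complexity has been studied for integration (Heinrich [02]) and for global maximization on Hölder classes (Goćwin [05]), where the error falls like a power of the cost. Closer to our subject, Childs, van Dam, Hung and Shparlinski [16] showed that a quantum evaluation supplies two coefficients of a polynomial over a finite field. Chen, Childs and Hung [17] related real and complex interpolation to secant varieties. Childs [26] and Augustino et al. [26] used the Fourier support of real oracles to obtain lower bounds for convex optimization which are nearly linear in the dimension. We know of no earlier determination of an optimal quantum order of convergence.

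We too use Fourier support. By itself it is not enough here, because the support may contain the evaluation at the solution. We therefore remove a small part of the state at every call. The Fourier transform of the oracle serves as a record of the queries, as in Zhandry [19], and the removal is in the spirit of Bennett et al. [97]. For arbitrary derivatives we use Colbrook's idea of keeping the solution away from the zeros of Wronskians.

Section 2 fixes the model, and Sections 3 to 5 give the iterations. Section 6 contains the general lower bound. It is applied to order in Section 7, and to algorithms with memory, in one or several variables, in Section 8. Section 9 states what remains open and Section 10 tabulates the orders. Two lemmas are proved in the appendices.

## 2. DEFINITIONS

We consider two problems.

- In the *zero problem*, $f$ maps $\mathbb R^d$ to $\mathbb R^d$, and $g_f=f$.
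- In the *stationary point problem*, $f$ maps $\mathbb R^d$ to $\mathbb R$, and $g_f=\nabla f$.

In both, $f$ is real analytic near a point $\alpha_f$ at which $g_f$ vanishes and $g_f'$ is nonsingular. Values outside the domain of $f$ are assigned arbitrarily. Our lower bounds use only polynomials, which may be evaluated anywhere.

An *evaluation* is a pair $(\nu,t)$, and its value is $\partial^\nu f(t)$. A *request* $y$ is a finite set of evaluations, and $y(f)$ is the list of their values.

An *algorithm with $n$ rounds* consists of the following.

1. A separable Hilbert space $\mathcal H$ and a unit vector $\Psi_0\in\mathcal H$.
2. Countable sets $Y_1,\dots,Y_n$ of requests and a countable set $Y_{n+1}\subset\mathbb R^d$ of outputs.
3. For each $j\le n+1$, mutually orthogonal projections $E_j(y)$, $y\in Y_j$, whose sum is the identity.
4. For $j\le n$ and $y\in Y_j$, a unitary operator $W_{j,y}(\cdot)$ on the range of $E_j(y)$, which is a Borel function of the requested values.

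Put
$$O_j(f)=\sum_{y\in Y_j}W_{j,y}(y(f))E_j(y),\qquad \Psi_j(f)=O_j(f)\Psi_{j-1}(f).$$
The algorithm returns $y\in Y_{n+1}$ with probability $\|E_{n+1}(y)\Psi_n(f)\|^2$.

Operations which do not depend on $f$ have been absorbed by conjugation. Random choices and intermediate measurements are covered by deferring measurement. The definition includes phase oracles and digital oracles with any rounding. Our constructions need only the digital oracle
$$|t,u\rangle\mapsto\big|t,\ u+\lfloor M^6\partial^\nu f(t)\rfloor \bmod M^7\big\rangle,\tag{2.1}$$
where $M$ is a power of two.

Some rounds may be designated *classical*. For such a round $j$, every $E_j(y)$ must commute with all $E_i(y')$ and $O_i(f)$, $i>j$. This says that the request is measured and recorded. The other rounds are *quantum*.

An *iteration without memory* assigns to each starting point $x$ and each $\varepsilon>0$ an algorithm with $n$ rounds, the classical rounds being always the same. It has *order at least $p$* if for every $f$ there are $c_f,\varepsilon_f>0$ such that
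$$\Pr\{|\text{output}-\alpha_f|\le c_f\varepsilon^p\}\ge\tfrac23\quad\text{whenever } |x-\alpha_f|\le\varepsilon<\varepsilon_f .$$
The constructions use $\varepsilon$ to set step sizes and working precision. The bounds on order apply equally to iterations which ignore it.

For $d=1$ let $y^+=y\cup\{(\nu+1,t):(\nu,t)\in y\}$. A round has *weight at most $w$* if all its requests satisfy $|y^+|\le w$ in the quantum case, or $|y|\le w$ in the classical case. Weights are positive integers.

**Example 2.1.** A round with a single evaluation has weight 2 if it is quantum and weight 1 if it is classical.

**Example 2.2.** A quantum round whose requests are $f(t),\dots,f^{(s)}(t)$, at a common point $t$, has weight $s+2$. An iteration consisting of one such round is called a *one-point iteration*.

## 3. A FAMILY OF ONE-POINT ITERATIONS

The next lemma is the algorithm of Jordan [05]. In part 1 the Fourier indices of the answer registers are also placed in superposition, so that values are read together with a slope.

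**Lemma 3.1.** *Let $f$ be real-valued and analytic near $z$. One quantum round gives the following quantities with error $O(1/M)$, with probability $1-O(1/M)$.*

1. *For $d=1$, requests $f(t),\dots,f^{(s)}(t)$ give $f(z),\dots,f^{(s+1)}(z)$.*
2. *For any $d$, requests $f(t)$ give $\nabla f(z)$.*

**Proof.** Form the uniform superposition of integers $0\le\sigma,l_0,\dots,l_s<M^3$, and put $t=z+\sigma M^{-6}$. Let $l_\nu'=l_\nu$ for $\nu<s$, and $l_s'=l_s+M^6$. Prepare answer register $\nu$ in the Fourier state which addition of $u$ multiplies by $\exp(2\pi i\,l'_\nu u/M^7)$. Apply (2.1), and then undo the preparation of $t$ and of the answer registers.

By Taylor's theorem, the resulting phase divided by $2\pi$ is
$$M^5f^{(s)}(z)+\frac1M\Big(\sigma f^{(s+1)}(z)+\sum_{\nu=0}^sl_\nu f^{(\nu)}(z)\Big)+O(1/M).$$
The state is therefore within $O(1/M)$ of a product of plane waves.

Measure each register in the Fourier basis modulo $M^3$. For a plane wave, an outcome at cyclic distance $r\ge1$ from the peak has probability $O(r^{-2})$. So with probability $1-O(1/M)$ we obtain each $M^2f^{(\nu)}(z)$, $0\le \nu\le s+1$, with error at most $M$. For large $M$ the reduction modulo $M^3$ causes no ambiguity.

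For part 2, take $s=0$ and let $\sigma$ have $d$ components. QED

**Theorem 3.1.** *For the scalar zero problem there is a one-point iteration with $n$ evaluations and order at least $n+1$.*

**Proof.** Use Lemma 3.1 to obtain $f(x),\dots,f^{(n)}(x)$ with error $O(\varepsilon^{n+1})$. Form the Taylor polynomial of degree $n$ of the inverse function at $f(x)$, and evaluate it at zero. QED

## 4. TWO FAMILIES OF MULTIPOINT ITERATIONS

Let $d=1$. Suppose round $j$ requests $f,\dots,f^{(s_j)}$ at a common point. Its weight $w_j$ is $s_j+2$ if it is quantum and $s_j+1$ if it is classical. In either case it supplies $f,\dots,f^{(w_j-1)}$ at a chosen node $z_j$. Define $p_0=1$ and
$$p_j=\sum_{i=1}^jw_ip_{i-1}=w_1\prod_{i=2}^j(w_i+1).\tag{4.1}$$

Set $z_1=x$. After round $j$, let $H_j$ be the Hermite interpolatory polynomial for the data obtained so far. Let $\zeta_j$ be its zero in $J=[x-2\varepsilon,x+2\varepsilon]$. If $p_j=1$, or if there is not exactly one such zero, put $\zeta_j=x$. Choose $z_{j+1}$ within $(n+1)\varepsilon^{p_n}$ of $\zeta_j$ and at distance at least $\varepsilon^{p_n}$ from the earlier nodes. The output is $z_{n+1}$.

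**Theorem 4.1.** *With $M$ comparable to a sufficiently large fixed power of $1/\varepsilon$, this iteration has order at least $p_n$.*

**Proof.** The nodes are separated by a fixed power of $\varepsilon$. By Newton's form of the interpolant, we can choose $M$ so that, with probability $1-O(\varepsilon)$, data errors change each $H_j$ and its first two derivatives by $O(\varepsilon^{p_n})$ on $J$.

For exact data,
$$f(t)-H_j(t)=\Pi_j(t)\,G_j(t),\qquad \Pi_j(t)=\prod_{i\le j}(t-z_i)^{w_i},\tag{4.2}$$
where the divided difference $G_j$ and its first two derivatives are bounded.

Suppose $z_i-\alpha_f=O(\varepsilon^{p_{i-1}})$ for $i\le j$. Then $H_j(\alpha_f)=O(\varepsilon^{p_j})$. If $p_j>1$, then $\Pi_j$ has degree at least two, so $H_j'=f'(\alpha_f)+O(\varepsilon)$ on $J$. Hence $H_j$ has exactly one zero in $J$, and $z_{j+1}-\alpha_f=O(\varepsilon^{p_j})$. The last estimate is trivial if $p_j=1$. QED

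The second family computes stationary points. Take $n$ quantum rounds, each requesting one value of $f$. Use the zero of $H_j'$ in place of the zero of $H_j$, and replace $p_j$ by
$$\hat p_0=\hat p_1=1,\qquad \hat p_j=\hat p_{j-1}+2\sum_{i=0}^{j-2}\hat p_i .$$
Then $\hat p_j=2\hat p_{j-1}+\hat p_{j-2}$, so
$$\hat p_n=\tfrac12\big[(1+\sqrt2)^n+(1-\sqrt2)^n\big].$$
Classical interpolatory searches of this kind are analyzed by Tamir [79].

**Theorem 4.2.** *This iteration has order at least $\hat p_n$.*

**Proof.** Suppose $z_i-\alpha_f=O(\varepsilon^{\hat p_{i-1}})$ for $i\le j$. Differentiating (4.2), with all $w_i=2$, gives $H_j'(\alpha_f)=O(\varepsilon^{\hat p_j})$. For $j\ge2$ it also gives $H_j''=f''(\alpha_f)+O(\varepsilon)$ on $J$. Conclude as before. QED

## 5. A FAMILY OF ITERATIONS IN SEVERAL VARIABLES

One evaluation of $f$ gives $g_f$ at a chosen point to any required precision. This is immediate for the zero problem, and is Lemma 3.1 for the stationary point problem. We can therefore use the scheme of Shamanskii [67].

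**Theorem 5.1.** *For both problems and every $s\ge1$, there is an iteration with $d+s$ evaluations of $f$ and order at least $s+1$.*

**Proof.** Compute all values of $g_f$ with error $O(\varepsilon^{s+1})$. Forward differences with step $\varepsilon$ at $x_0=x$ give a matrix $\tilde J=g_f'(\alpha_f)+O(\varepsilon)$. Put $x_{i+1}=x_i-\tilde J^{-1}g_f(x_i)$ for $0\le i<s$. Then
$$|x_{i+1}-\alpha_f|=O(\varepsilon|x_i-\alpha_f|+\varepsilon^{s+1}).$$
The value at $x_0$ is used twice, so there are $d+s$ evaluations. QED

In Sections 3 to 5 the probability of failure is $O(\varepsilon)$. For a given iteration, the constants depend only on bounds for $g_f'(\alpha_f)^{-1}$ and for finitely many derivatives of $f$ in a fixed neighborhood of $\alpha_f$.

## 6. A BARRIER THEOREM

Let $\mathcal P$ be the space of polynomial $f$ of degree at most $D$, where $D\ge1$, and let $N=\dim\mathcal P$. Give $\mathcal P$ the Euclidean norm of the coefficients and Lebesgue measure. From now on, $C$ denotes a constant which may change from line to line, depends only on $N$, and satisfies
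$$1\le C\le\exp(N^c)\quad\text{for an absolute constant } c.$$
For $b,e\in\mathbb R^d$ define $\ell_{b,e}\in\mathcal P^*$ by $\ell_{b,e}(f)=e\cdot g_f(b)$.

A *path* is a sequence $\mathbf y=(y_1,\dots,y_k)$ of requests permitted in the first $k$ rounds. A path of length $n+1$ ends with an output. The *record* of a path is the sequence of its requests in classical rounds. We assume that $n\le N$ and that each path contains at most $N$ evaluations.

List the evaluations of $\mathbf y$ as $(\nu_i,t_i)$, and attach to each a real vector $q_i$ with as many components as $f$. Put
$$\mu_{\mathbf y,q}(f)=\sum_iq_i\cdot\partial^{\nu_i}f(t_i).$$
As $q$ varies, these functionals fill a subspace $V(\mathbf y)\subset\mathcal P^*$. We say that $v\in\mathcal P$ is *hidden from* $(\mathbf y,q)$ if

- $\partial^{\nu_i}v(t_i)=0$ for every $i$, and
- $\nabla(q_i\cdot\partial^{\nu_i}v)(t_i)=0$ for every $i$ belonging to a quantum round.

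**Definition 6.1.** Suppose we are given a number $K\ge3$, integers
$$2\le A_0<A_1<\dots<A_{n+1}=T,$$
and a closed set $Z(\mathbf y)\subset\mathbb R^d$ for each nonempty path, with $Z(\mathbf y)=\{y_{n+1}\}$ for paths of length $n+1$. A path of length $k$ is *clear at $b$* if
$$\operatorname{dist}(b,Z(y_1,\dots,y_j))\ge K^{-A_j},\qquad j=1,\dots,k.$$

These data form a *barrier* if the following holds. Let $0\le k\le n$ and $|b|\le1$, and let $\mathbf y$ be a path of length $k$ which is clear at $b$. Then for every $q$, and every next request or output $y$, there is a $v$ hidden from $(\mathbf y,q)$ such that
$$|g_v(b)|=1,\qquad\|v\|\le K^{A_{k+1}-4},\tag{6.1}$$
and $Z(\mathbf y,y)$ is covered by at most $N^3$ hyperplanes orthogonal to $g_v(b)$.

When $d=1$, the last condition says only that $Z(\mathbf y,y)$ has at most $N^3$ points.

We apply barriers near a polynomial $f_0$ satisfying
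$$\|f_0\|\le N,\quad g_{f_0}(\alpha_0)=0,\quad|\alpha_0|\le\tfrac12,\quad g_{f_0}'(\alpha_0)=\gamma I,\quad\tfrac12\le\gamma\le2.\tag{6.2}$$
Let $U$ be the ball of radius $K^{-3}$ about $f_0$, and put $\Gamma_f(t)=t-g_f(t)/\gamma$. For $f\in U$ and $K\ge C$, the map $\Gamma_f$ has Lipschitz constant at most $CK^{-2}\le1/(2K)$ on the ball $|t-\alpha_0|\le2K^{-2}$. It moves $\alpha_0$ by at most $CK^{-3}$. So it has a unique fixed point $\alpha_f$ in that ball, and $|\alpha_f-\alpha_0|\le K^{-2}$.

**Theorem 6.1.** *Suppose a barrier exists with $K\ge\max(C,T^4)$. For each $x\in\mathbb R^d$ let $\mathcal A_x$ be an algorithm with the given rounds and permitted requests. Let $S$ be the set of $f\in U$ such that, whenever $|x-\alpha_f|\le K^{-A_0}$, the output of $\mathcal A_x$ is within $K^{-T}$ of $\alpha_f$ with probability at least $2/3$. Then $S$ has outer measure at most $CK^{-1/2}\operatorname{vol}U$.*

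We need two lemmas. The first, proved in Appendix I, explains why exactly one extra derivative enters.

**Lemma 6.1.** *Fix a record $h$, functionals $\ell,\beta_1,\dots,\beta_{2N}\in\mathcal P^*$, and $L>0$. Consider lists $\mathbf y$ of at most $N$ evaluations, with classical part $h$ and arbitrary quantum part. Let $G$ be the set of all*
$$\mu_{\mathbf y,q}+\sum_is_i\beta_i,\qquad |s_i|\le1,$$
*for which some $v$ hidden from $(\mathbf y,q)$ has $\ell(v)=1$ and $|\beta_i(v)|\le L$ for all $i$. Then $G$ is semialgebraic, and for each $\mu_0$ the set $\{\sigma\in\mathbb R:\mu_0+\sigma\ell\in G\}$ has measure at most $CL$.*

We expand functions $F\in L^2(\mathcal P;\mathcal H)$ in the characters $e^{i\mu(f)}$, $\mu\in\mathcal P^*$. We say that $F$ has *spectrum in $G$* if its Fourier transform vanishes almost everywhere outside $G$. Part 1 of the next lemma is the standard uncertainty inequality (Donoho and Stark [89]).

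**Lemma 6.2.** *Let $F$ have spectrum in a Borel set $G$.*

1. *Suppose $\ell\neq0$ and every set $\{\sigma:\mu_0+\sigma\ell\in G\}$ has measure at most $L$. Then for Borel $I\subset\mathbb R$,*
$$\int_{\ell(f)\in I}\|F(f)\|^2df\le L\,|I|\,\|F\|^2 .$$
2. *Suppose $G$ is invariant under translation by a subspace $V$. Let $W(f)$ be a bounded Borel operator function depending only on the values $\mu(f)$, $\mu\in V$. Then $WF$ has spectrum in $G$.*

**Proof.** For part 1, take $\ell(f)$ as the first coordinate and apply the Fourier transform in the others. Each resulting function $u$ of one variable has spectrum of measure at most $L$. The Cauchy–Schwarz inequality gives $\sup\|u\|^2\le L\|u\|_2^2$. Now integrate.

For part 2, the Fourier projection onto $G$ acts only in the variables of the annihilator of $V$. Since $W$ does not depend on these variables, the two operators commute. QED

**Proof of Theorem 6.1.** We introduce a fictitious measurement which locates $\alpha_f$ one digit at a time, in base $K$. Just before round $k$ we read digit $A_k$, and discard the part of the state whose set $Z$ is near the reading. We show that little is discarded, although every correct output is.

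*Step 1. The readings.* Put $\rho_j=K^{-j}$ and $R_j=K^{-j-1/2}$. A *chain* is a sequence $a_2=\alpha_0,a_3,a_4,\dots$ with $a_j\in R_j\mathbb Z^d$ for $j\ge3$. With $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$, define
$$m_j(f)=\prod_{i=1}^d\operatorname{sinc}\frac{(\Gamma_f(a_{j-1})-a_j)_i}{R_j}.$$
We have $\sum_{l\in\mathbb Z}\operatorname{sinc}^2(u-l)=1$, and the terms decay quadratically. Thus for all $f\in\mathcal P$ and all $a_{j-1}$,
$$\sum_{a_j}m_j(f)^2=1,\qquad\sum_{|a_j-\Gamma_f(a_{j-1})|>\rho_j/2}m_j(f)^2\le CK^{-1/2}.\tag{6.3}$$
The vector $\Gamma_f(a_{j-1})$ is affine in $f$, and sinc has frequencies in $[-\pi,\pi]$. So multiplication by $m_j$ enlarges a spectrum by at most the set
$$\{\ell_{a_{j-1},e}:|e|_\infty\le2\pi/R_j\}.\tag{6.4}$$

Call a chain *regular* if $|a_{j+1}-a_j|\le2\rho_j$ throughout. In that case $|a_j-a_i|\le3\rho_i$ for $j\ge i$, and $|a_j|\le1$. For a regular chain put
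$$B_j=\{\beta:\|\beta\|\le K^3+j\}+\sum_{i=3}^j\{\ell_{a_{i-1},e}:|e|_\infty\le8/R_i\}.$$
Replacing $a_{i-1}$ by $a_j$ changes the $i$th term by at most $C\rho_{i-1}/R_i=CK^{3/2}$. Since $j\le T\le K^{1/4}$,
$$B_j\subset\{\ell_{a_j,e}+\beta:\ |e|_\infty\le16/R_j,\ \|\beta\|\le CK^3\}.\tag{6.5}$$

Let $\varphi(f)$ be the positive multiple of $\int_{\|\mu\|\le K^3}e^{i\mu(f-f_0)}d\mu$ whose $L^2$ norm is one. On $U$ we have $\varphi\ge\varphi(f_0)\cos1$. By Plancherel's theorem, $\varphi(f_0)^2$ is $(2\pi)^{-N}$ times the volume of the ball of radius $K^3$. Hence
$$\varphi^2\ge\frac1{C\operatorname{vol}U}\quad\text{on }U.\tag{6.6}$$

*Step 2. The induction hypothesis.* On a given chain, run the algorithm $\mathcal A_x$ with $x=a_{A_0}$. For $A_k\le j<A_{k+1}$ define
$$X_j(f)=\varphi(f)\,m_3(f)\cdots m_j(f)\,\Psi_k(f).$$
Define $X_T$ in the same way, using $\Psi_n$, and put $O_{n+1}=I$.

For a family $F$ of functions indexed by regular chains $(a_2,\dots,a_j)$, write $\|F\|_*^2=\sum\|F\|^2$, the sum being over those chains. By (6.3), extending the chains by one step and multiplying by $m_j$ does not increase this norm. In particular $\|X_j\|_*\le1$.

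A path of length $k$ *survives* on a chain if
$$\operatorname{dist}(a_{A_i},Z(y_1,\dots,y_i))\ge4\rho_{A_i},\qquad i=1,\dots,k.$$
By regularity, a surviving path is clear at every $a_j$ with $j\ge A_k$. For a record $h$, let $E_h$ be the product of its commuting projections.

We construct approximations $F_j$ to $X_j$ with the following property.

> $(\mathrm I_j)$ If $A_k\le j<A_{k+1}$, then for each record $h$ of the first $k$ rounds, $E_hF_j$ has spectrum in the union of the sets $V(\mathbf y)+B_j$, taken over the surviving paths of $\mathcal A_x$ with length $k$ and record $h$.

Start with $F_{A_0}=X_{A_0}$. If $j$ is not one of the $A_i$, put $F_j=m_jF_{j-1}$. In both cases $(\mathrm I_j)$ follows from (6.4). It remains to treat $j=A_{k+1}$.

*Step 3. Cutting the state.* Let $j=A_{k+1}$. Fix a regular chain up to $b=a_{j-1}$, a record $h$, and $y\in Y_{k+1}$. For each surviving path $\mathbf y$ of length $k$ with record $h$, and each $q$, choose $v$ as in Definition 6.1. Call the unit vector $g_v(b)$ the *normal* of the pair $(\mathbf y,q)$.

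The functionals $\ell_{b,e}$ form a $d$-dimensional subspace of $\mathcal P^*$. Choose a complement, and partition $\mathcal P^*$ into boxes $Q=\{\ell_{b,e}+\beta\}$. Here $e$ ranges over a grid cube of side $1/R_j$, and $\beta$ over a grid cell of the complement with diameter at most one.

Say that $(\mathbf y,q)$ *reaches* $Q$ if $\mu_{\mathbf y,q}+B_{j-1}$ meets $Q$. For each box, select a maximal set of pairs which reach it and whose normals are at mutual distance at least one. There are at most $3^d$ such pairs. Index all the selections by $\iota$, with box $Q_\iota$, path $\mathbf y_\iota$ and normal $e_\iota$.

By (6.5), $B_{j-1}$ lies in $\{\sum s_i\beta_i:|s_i|\le1\}$, where the $\beta_i$ are:

- the $d$ components of $f\mapsto16\,g_f(b)/R_{j-1}$;
- the $N$ coordinate functionals, multiplied by $CK^3$;
- zeros, to make up $2N$ functionals.

By (6.1), every chosen $v$ has $|\beta_i(v)|\le L/2$ for a suitable $L=CK^{j-1/2}$. Let $G_\iota$ be the set of Lemma 6.1 for these data and $\ell=\ell_{b,e_\iota}$.

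We claim that $E_hE_{k+1}(y)F_{j-1}$ has spectrum in $\bigcup_\iota(Q_\iota\cap G_\iota)$. By $(\mathrm I_{j-1})$ it is enough to consider $\mu\in\mu_{\mathbf y,q}+B_{j-1}$ with $\mathbf y$ surviving. This pair reaches the box containing $\mu$. By maximality, its normal $e$ is within distance one of some $e_\iota$ selected for that box, so $e\cdot e_\iota\ge\frac12$. The polynomial $v/(e\cdot e_\iota)$ then shows that $\mu\in G_\iota$.

Make the sets $Q_\iota\cap G_\iota$ disjoint and apply the corresponding Fourier projections. Do this for every $h$ and $y$, and include $h$ and $y$ in the index $\iota$. We obtain an orthogonal decomposition
$$F_{j-1}=\sum_\iota F^\iota,$$
in which $F^\iota$ has spectrum in $Q_\iota\cap G_\iota$ and values in the range of $E_hE_{k+1}(y)$. Write $Z_\iota=Z(\mathbf y_\iota,y)$.

*Step 4. Discarding.* For each next reading $a_j$, let $\Delta$ be the sum of those $F^\iota$ for which $\operatorname{dist}(a_j,Z_\iota)<4\rho_j$. Define
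$$F_j=O_{k+1}\,m_j\,(F_{j-1}-\Delta).$$

We check $(\mathrm I_j)$ when $k<n$. For a retained piece, the path $(\mathbf y_\iota,y)$ survives. Since its selected pair reaches $Q_\iota$,
$$Q_\iota\subset V(\mathbf y_\iota)+B_{j-1}+(Q_\iota-Q_\iota).$$
By (6.4) and $2\pi+1<8$, the function $m_jF^\iota$ has spectrum in $V(\mathbf y_\iota)+B_j$. By part 2 of Lemma 6.2, $O_{k+1}m_jF^\iota$ has spectrum in $V(\mathbf y_\iota,y)+B_j$. Its values remain in the range of $E_hE_{k+1}(y)$. This proves $(\mathrm I_j)$, whether the round is classical or quantum.

We next estimate the loss. Pieces with different $(h,y)$ are orthogonal pointwise. For fixed $(h,y)$, the boxes $Q_\iota$ enlarged by (6.4) cover each point at most $15^d3^d$ times. Plancherel's theorem therefore gives
$$\sum_{a_j}\|m_j\Delta\|^2\le C\sum_\iota\int\Big(\sum_{\operatorname{dist}(a_j,Z_\iota)<4\rho_j}m_j(f)^2\Big)\|F^\iota(f)\|^2df .$$

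Where $\operatorname{dist}(\Gamma_f(b),Z_\iota)\ge5\rho_j$, the inner sum is at most $CK^{-1/2}$, by (6.3). Elsewhere it is at most one. There, since $Z_\iota$ is covered by $N^3$ hyperplanes orthogonal to $e_\iota$, the number $\ell_{b,e_\iota}(f)$ lies in a fixed set of measure at most $20N^3\rho_j$. By Lemmas 6.1 and 6.2, this region contributes at most
$$CL\rho_j\|F^\iota\|^2\le CK^{-1/2}\|F^\iota\|^2 .$$
Consequently
$$\sum_{a_j}\|m_j\Delta\|^2\le CK^{-1/2}\|F_{j-1}\|^2.$$

Sum this over the chains up to $a_{j-1}$, and use $\|F_{j-1}\|_*\le1+\|X_{j-1}-F_{j-1}\|_*$. The quantity $1+\|X_j-F_j\|_*$ grows by a factor of at most $1+CK^{-1/4}$ at each of the $n+1$ discarding steps. It does not grow at the other steps. Hence
$$\|X_T-F_T\|_*^2\le CK^{-1/2}.\tag{6.7}$$

*Step 5. Correct outputs are discarded.* At the last step $Z_\iota=\{y\}$. So $E_{n+1}(y)F_T=0$ whenever $|y-a_T|<4\rho_T$.

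Let $f\in S$. By (6.3), the numbers $m_3(f)^2\cdots m_T(f)^2$ form a probability distribution on chains. With probability at least $1-CTK^{-1/2}\ge\frac12$, every step satisfies $|a_j-\Gamma_f(a_{j-1})|\le\rho_j/2$. The Lipschitz bound for $\Gamma_f$ then gives $|a_j-\alpha_f|\le\rho_j$ for all $j$, by induction.

Such a chain is regular, and its starting point $a_{A_0}$ is within $K^{-A_0}$ of $\alpha_f$. So with probability at least $2/3$ the output is within $2\rho_T$ of $a_T$. Therefore
$$\sum_{\text{regular chains}}\|X_T(f)-F_T(f)\|^2\ge\tfrac13\varphi(f)^2$$
for all $f\in S$ outside a null set. The left side is measurable, and (6.7) bounds its integral. The theorem follows from (6.6) and Markov's inequality. QED

## 7. TWO OPTIMAL ORDER THEOREMS

In this section $d=1$. The constants in the definition of order may depend on $f$. The measure estimate in Theorem 6.1 disposes of this difficulty.

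**Lemma 7.1.** *Let $\mathcal P$ contain $t$ for the zero problem, or $t^2/2$ for the stationary point problem. Suppose that for every $A_0\ge2$ and all large $K$ there is a barrier with $T\le p(A_0+10)$. Then no iteration with these rounds has order greater than $p$.*

**Proof.** Let $\Omega$ be a small ball about $t$, or about $t^2/2$, all of whose members satisfy (6.2) with a unique solution in $[-1,1]$. Suppose an iteration has order $p'>p$. Fix $A_0$ with $p'A_0>p(A_0+10)$, and take $\varepsilon=K^{-A_0}$ for integers $K$.

Let $S_K$ be the set of $f\in\Omega$ with the success property of Theorem 6.1. Each $f\in\Omega$ belongs to $S_K$ for all large $K$. Covering $\Omega$ by $O(K^{3N})$ balls of radius $K^{-3}$ centered in $\Omega$ shows that $S_K$ has outer measure $O(K^{-1/2})$. Hence each set $\bigcap_{K\ge K_0}S_K$ is null. But these countably many sets cover $\Omega$, a contradiction. QED

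Write $|v|_r=\max\{|v(z)|:z\in\mathbb C,\ |z-b|\le r\}$. The next lemma is a quantitative form of the Wronskian localization lemma of Colbrook [26, Lemma 2.1]. We prove it in Appendix II, because Section 8 needs the size of the constant.

**Lemma 7.2.** *Let $v_1,\dots,v_m$ be linearly independent polynomials of degree less than $N$. Suppose none of the Wronskians $\operatorname{Wr}(v_1,\dots,v_i)$, $i\le m$, vanishes in $|z-b|<r$. Then every $v$ in their span satisfies*
$$|v|_r\le C(r/r')^{m-1}|v|_{r'},\qquad0<r'\le r/2.$$

**Theorem 7.1.** *An iteration for the scalar zero problem whose rounds have weights at most $w_1,\dots,w_n$ has order at most*
$$p_n=w_1\prod_{j=2}^n(w_j+1).$$

**Proof.** Take $D=\sum w_j$, so that $N=D+1$. For a path $(y_1,\dots,y_j)$ with $j\le n$, let $\mathcal N_j\subset\mathcal P$ be the common kernel of the evaluations in $y_i^+$ for its quantum rounds and in $y_i$ for its classical rounds. Put $\mathcal N_0=\mathcal P$. The members of $\mathcal N_j$ are hidden for every $q$, and $\mathcal N_j$ has codimension at most $w_j$ in $\mathcal N_{j-1}$.

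Choose a basis of $\mathcal N_j$ with strictly increasing degrees. Let $Z(y_1,\dots,y_j)$ consist of the real parts of the zeros of the Wronskians of all initial segments of this basis. These Wronskians are nonzero and have degree at most $N^2$, so the set has at most $N^3$ points. Put
$$A_1=A_0+5,\qquad A_{k+1}=5+\sum_{j=1}^kw_jA_j\quad(k\ge1).$$
Then $A_2\le w_1(A_0+10)$, and $A_{k+1}=(w_k+1)A_k$ for $k\ge2$. Thus $T\le p_n(A_0+10)$.

We verify (6.1). For $k=0$ take $v=1$. Otherwise let a path of length $k$ be clear at $b$, and let $v$ be a nonzero member of $\mathcal N_k$ of least degree. Put $r_0=1$, $r_j=K^{-A_j}$ for $j\ge1$, and $c_j=w_{j+1}+\dots+w_k$.

For $0\le j\le k$, the space $\mathcal N_j$ has dimension at least $c_j+1$. The span of its first $c_j+1$ basis elements meets $\mathcal N_k$ nontrivially. This span contains every member of $\mathcal N_j$ up to its own highest degree, so it contains $v$. Lemma 7.2 applies to it with radius $r_j$; for $j=0$ the Wronskians are constants. We obtain
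$$|v|_{r_j}\le C(r_j/r_{j+1})^{c_j}|v|_{r_{j+1}}\quad(j<k),\qquad |v|_{r_k}\le C|v(b)|.$$
The last inequality is the case $m=1$, $r'\to0$. Multiplying these inequalities gives
$$\|v\|\le C|v|_1\le C|v(b)|\prod_{j=1}^kr_j^{-w_j}=C|v(b)|K^{A_{k+1}-5}.$$
So $v/v(b)$ satisfies (6.1) when $K\ge C$. Apply Lemma 7.1. QED

**Corollary 7.1.** *For the scalar zero problem, the optimal order with $n$ quantum evaluations of $f$ or its derivatives is $2\cdot3^{n-1}$. It is attained with values of $f$ alone, and grouping the evaluations into rounds of prescribed sizes cannot increase it. The optimal order of a one-point iteration with $n$ evaluations is $n+1$.*

**Proof.** A round of $m$ evaluations has weight at most $2m$. We have $2m\le2\cdot3^{m-1}$ and $2m+1\le3^m$. Combine Theorem 7.1 with Theorems 4.1 and 3.1 and Example 2.2. QED

More generally, every iteration of Theorem 4.1 is optimal for its weights, for any mixture of classical and quantum rounds. When all rounds are classical, $p_n$ is the grouped bound of Colbrook [26]. In particular, neither random choices nor the knowledge of $\varepsilon$ accounts for the gain over $2^{n-1}$.

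**Theorem 7.2.** *For the scalar stationary point problem, the optimal order with $n$ quantum rounds, each requesting one value of $f$, is $\hat p_n$.*

**Proof.** Theorem 4.2 attains this order. For the converse take $D=2n+1$. For a path with points $t_1,\dots,t_k$, put $\omega(t)=\prod_{j\le k}(t-t_j)$, and let $Z$ be the set of zeros of $\omega\omega'$. All these zeros are real. Put
$$A_1=A_0+5,\qquad A_{k+1}=5+A_k+2\sum_{j=1}^{k-1}A_j\quad(k\ge1).$$
Then $A_2=A_0+10$, and $A_{k+1}=2A_k+A_{k-1}$ for $k\ge2$. Thus $T\le\hat p_n(A_0+10)$.

For $k=0$ take $v=t$. Otherwise let the path be clear at $b$, and put $r_j=K^{-A_j}$ and $\delta=\min_j|b-t_j|$. Note that $\delta\ge r_k$. The polynomial $u=\omega^2/\omega(b)^2$ is hidden, and
$$\|u\|\le C\prod_j\max(1,|b-t_j|^{-2}).$$
If $\delta\ge1$, take $v=(t-b)u$. Then $v'(b)=1$ and $\|v\|\le C$.

Suppose $\delta<1$. Since $|b-t_j|\ge r_j$ and the $r_j$ decrease, $\|u\|\le C\delta^{-2}\prod_{j<k}r_j^{-2}$. On the interval $|t-b|<r_k$, the function $\omega'/\omega$ has no zero or pole, and
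$$(\omega'/\omega)'=-\sum_j(t-t_j)^{-2}\le-\frac1{4\delta^2}.$$
Hence $|u'(b)|=2|\omega'(b)/\omega(b)|\ge r_k/(2\delta^2)$. Therefore $v=u/u'(b)$ satisfies
$$\|v\|\le Cr_k^{-1}\prod_{j<k}r_j^{-2}=CK^{A_{k+1}-5}.$$
We have a barrier for $K\ge C$. Apply Lemma 7.1. QED

## 8. ALGORITHMS WITH MEMORY

We now count all the evaluations in a computation, with no restriction on classical or quantum memory.

For either problem, let $\mathcal F$ be the class of $f$ which are holomorphic in the ball $|z|<2$ of $\mathbb C^d$, are real at real points, and satisfy $|g_f(z)-z|\le1/10$ in that ball. By Cauchy's estimate, $t\mapsto t-g_f(t)$ is a contraction of the real unit ball. Its fixed point is $\alpha_f$. In the stationary point problem, $\alpha_f$ minimizes $f$ on the unit ball.

Let $n(\eta)$ be the least number of rounds, each requesting one value $f(t)$, which suffice to find $\alpha_f$ within $\eta$, with probability at least $2/3$, for every $f\in\mathcal F$. For a system, one value is the whole vector $f(t)$. Write $\Lambda=\ln\ln(1/\eta)$.

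**Theorem 8.1.** *Let $d$ be fixed and $\eta\to0$.*

1. *For the zero problem with $d=1$, $n(\eta)\sim\Lambda/\ln3$. This remains true if a request may be any single derivative value.*
2. *For the stationary point problem with $d=1$, $n(\eta)\sim\Lambda/\ln(1+\sqrt2)$.*
3. *Let $\kappa=d-2$ for the stationary point problem and $\kappa=\lfloor d/2\rfloor$ for the zero problem. If $\kappa\ge10$, then*
$$\frac{\kappa}{\ln\kappa}-o(1)\le\frac{n(\eta)}\Lambda\le\min_{s\ge1}\frac{d+s}{\ln(s+1)}+o(1).$$

**Proof.** *Upper bounds.* A bounded number of approximate steps $x\mapsto x-g_f(x)$ reduces the error to a small fixed $\varepsilon_0$, with probability close to one. Take an iteration from Section 4 or 5 with $m$ evaluations and order $p>1$. Its constants are uniform on $\mathcal F$.

For any $1<p'<p$ we can apply it repeatedly with $\varepsilon_{i+1}=\varepsilon_i^{p'}$, provided $\varepsilon_0$ is small enough. The failure probabilities sum to $O(\varepsilon_0)$. Hence $n(\eta)\le m\Lambda/\ln p'+O(1)$. Let $p'\to p$, and in parts 1 and 2 let $m\to\infty$.

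*Lower bounds.* Suppose that for every $n$ we have barriers, for all $K\ge C$, with
$$A_0=2,\qquad T=O(\lambda^n),\qquad N=n^{O(1)}.$$
Choose $f_0$ with $g_{f_0}(t)=t$. We can take $K=\exp(n^{O(1)})$ so large that $U\subset\mathcal F$ and Theorem 6.1 gives $S\ne U$. Apply that theorem to a single algorithm which ignores $x$. If the algorithm attains error $\eta$ on $\mathcal F$, then $\eta>K^{-T}$. Therefore
$$\Lambda\le n\ln\lambda+O(\ln n).$$
The barriers of Section 7 give $\lambda=3$ and $\lambda=1+\sqrt2$, which proves parts 1 and 2. For part 3 we construct a barrier with $\lambda=\kappa^{1/\kappa}$.

Take $D=2n+2$. For a path with points $t_1,\dots,t_j$, let its set $Z_j$ be the affine hull of its last $\kappa$ points, or of all its points if $j<\kappa$. Put $A_1=7$ and
$$A_{k+1}=5+A_k+2\sum_{i\ge1,\ k-i\kappa\ge1}A_{k-i\kappa}\qquad(k\ge1).\tag{8.1}$$

Let a path of length $k$ be clear at $b$. For each $j\le k$ there is an affine function $u_j$ which vanishes on $Z_j$ and has $u_j(b)=1$ and $|\nabla u_j|\le K^{A_j}$. Define
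$$\theta=u_k\prod_{i\ge1,\ k-i\kappa\ge1}u_{k-i\kappa}^2,$$
with $\theta=1$ if $k=0$. Then $\theta(b)=1$ and $\|\theta\|\le CK^{A_{k+1}-5}$. Call $i$ *recent* if $i\ge1$ and $k-\kappa<i\le k$. The polynomial $\theta$ vanishes at the recent points, and vanishes together with its gradient at all earlier points.

For the stationary point problem, choose a unit vector $e$ orthogonal to $t_i-b$ for every recent $i$ and, if $k<n$, for $i=k+1$. These are at most $\kappa+1<d$ conditions. Put
$$v(t)=\theta(t)\,e\cdot(t-b).$$
Both factors vanish at the recent points, so $v$ is hidden. Also $\nabla v(b)=e$.

For the zero problem, choose a unit vector $e$ orthogonal to $q_i$ for every recent $i$ and, if $k<n$, to the directions of $Z_{k+1}$. These are at most $2\kappa-1<d$ conditions. Put $v=\theta e$. For recent $i$ the function $q_i\cdot v$ vanishes identically, so $v$ is hidden. Also $v(b)=e$.

In both cases the next set $Z$ lies in one hyperplane orthogonal to $e$; for $k=n$ it is a single point. So we have a barrier when $K\ge C$.

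Finally, $A_k\le7\kappa\lambda^k$ by induction. Indeed, insert this bound in (8.1) and extend the sum to all $i\ge1$. The first added term is at least 14, and absorbs the constant 5. This gives
$$A_{k+1}\le7\kappa\lambda^k\Big(1+\frac2{\kappa-1}\Big).$$
For $\kappa\ge10$ we have $2/(\kappa-1)\le(\ln\kappa)/\kappa\le\lambda-1$, which completes the induction. QED

**Corollary 8.1.** *Let $\eta\to0$ first and then $d\to\infty$. For minimization, both the lower and the upper limit of $n(\eta)/\Lambda$ are $(1+o(1))\,d/\ln d$. For systems they lie between $(\frac12-o(1))\,d/\ln d$ and $(1+o(1))\,d/\ln d$.*

**Proof.** Take $s=\lceil d/\ln d\rceil$ in Theorem 8.1. QED

Thus, on this class, Jordan's gradient combined with Shamanskii's iteration is asymptotically optimal for minimization. For systems, the iteration of Section 5 is classical, so quantum evaluation saves at most a factor $2+o(1)$.

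## 9. A CONJECTURE

We have not closed the factor of two for systems. It arises because the vector $e$ in the last proof must be orthogonal both to recent directions and to recent coefficients $q_i$. We expect the classical iteration to be asymptotically optimal.

**Conjecture 9.1.** *For the zero problem on $\mathcal F$,*
$$\liminf_{\eta\to0}\frac{n(\eta)}{\ln\ln(1/\eta)}=(1+o(1))\frac d{\ln d}\qquad(d\to\infty).$$

## 10. NUMERICAL COMPARISON

The table lists the optimal orders for one variable and $n$ evaluations.

| $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Zero, classical one-point | 1 | 2 | 3 | 4 | 5 |
| Zero, quantum one-point | 2 | 3 | 4 | 5 | 6 |
| Zero, classical multipoint | 1 | 2 | 4 | 8 | 16 |
| Zero, quantum multipoint | 2 | 6 | 18 | 54 | 162 |
| Stationary point, quantum, values only | 1 | 3 | 7 | 17 | 41 |

These figures count oracle calls. The usual way of building the oracle (2.1) from a classical program runs the program forward and then backward. If a quantum call is accordingly charged as two classical evaluations, it multiplies the order for a scalar zero by 3, whereas two classical evaluations multiply it by 4.

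## APPENDIX I

We prove Lemma 6.1. The argument is of the type used by Yomdin [83] for near-critical values of polynomial maps.

We use two facts about semialgebraic sets.

- A semialgebraic function of one variable is continuously differentiable apart from finitely many points. Its domain splits into finitely many points and intervals on which it is constant or strictly monotone.
- Let a subset of $\mathbb R$ be defined by a formula $\exists w\,\forall w'\,\Phi$, with at most $r$ variables in each block. Let $\Phi$ be a Boolean combination of sign conditions on at most $r$ real polynomials of degree at most $r$, where $r\ge2$. Then the subset is a union of at most $r^{O(r^2)}$ points and intervals. This follows from the quantifier elimination bound of Basu, Pollack and Roy [96], and is uniform in the coefficients.

**Proof of Lemma 6.1.** Evaluations of order greater than $D$ vanish on $\mathcal P$ and may be omitted. There are then at most $(N+1)^N$ choices for the list of orders $\nu_i$ of the quantum evaluations. Each choice contributes a semialgebraic set to $G$, and it suffices to treat one choice.

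Let $w$ collect the following variables: the points $t_i$ of the quantum evaluations, all the $q_i$, the $s_i$, and $v$. The condition $\mu_0+\sigma\ell\in G$ says that some $w$ satisfies
$$\mu_0+\sigma\ell=\mu_{\mathbf y,q}+\sum_is_i\beta_i,\tag{A.1}$$
together with the conditions on $s$ and $v$ in the lemma. There are $N^{O(1)}$ variables and $N^{O(1)}$ polynomial equations and weak inequalities, of degree $N^{O(1)}$.

Impose also $|w|\le R$, and let $\Sigma_R$ be the set of $\sigma$ for which a solution exists. For $\sigma\in\Sigma_R$ the solutions form a compact set. Let $w(\sigma)$ be its lexicographically least element. This is a semialgebraic function.

For each $i$ and $\tau$, the set $\{\sigma\in\Sigma_R:s_i(\sigma)=\tau\}$ is defined by a formula of the kind just described. So it has at most $C$ components. For all but finitely many $\tau$ it is finite, and hence has at most $C$ points. Changing variables on the intervals of monotonicity gives
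$$\int_{\Sigma_R}|s_i'(\sigma)|\,d\sigma\le2C.\tag{A.2}$$

Now differentiate (A.1) along $w(\sigma)$, and apply the resulting functional to $v=v(\sigma)$. Differentiating $q_i$ produces $q_i'\cdot\partial^{\nu_i}v(t_i)$. Differentiating a quantum point produces $t_i'\cdot\nabla(q_i\cdot\partial^{\nu_i}v)(t_i)$. Both vanish because $v$ is hidden. The classical points do not move. Therefore, for almost every $\sigma\in\Sigma_R$,
$$1=\ell(v)=\sum_is_i'\,\beta_i(v)\le L\sum_i|s_i'|.$$
Integrating and using (A.2), we obtain $|\Sigma_R|\le CL$. The constant does not depend on $R$, so we may let $R\to\infty$. QED

## APPENDIX II

**Proof of Lemma 7.2.** By an affine change of variable we may assume $b=0$ and $r=1$. We use the classical Frobenius factorization of a linear differential operator. Put $\mathrm{Wr}_0=1$, $\mathrm{Wr}_i=\operatorname{Wr}(v_1,\dots,v_i)$, and
$$u_0=v,\qquad u_i=\frac{\operatorname{Wr}(v_1,\dots,v_i,v)}{\mathrm{Wr}_i},\qquad\chi_i=\frac{\mathrm{Wr}_i'}{\mathrm{Wr}_i}-\frac{\mathrm{Wr}_{i-1}'}{\mathrm{Wr}_{i-1}}.$$
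These functions are holomorphic in the open unit disc, and
$$u_i=u_{i-1}'-\chi_iu_{i-1}.\tag{A.3}$$
Indeed, as operators on $v$, both sides are monic of order $i$ and annihilate $v_1,\dots,v_i$. Since $v$ lies in the span of $v_1,\dots,v_m$, we have $u_m=0$.

Each Wronskian has degree at most $N^2$ and no zero in the open unit disc. Hence $|\chi_i|\le4N^2$ for $|z|\le\frac12$. Apply Cauchy's estimate to (A.3) on the successive discs of radius $r'(1-i/m)$. For $i<m$ this gives
$$|u_i(0)|\le(m/r'+4N^2)^i\,|v|_{r'}\le C(r')^{-(m-1)}|v|_{r'}.$$

Equations (A.3) also form a linear differential system for $u_0,\dots,u_{m-1}$. Its matrix has row sums at most $4N^2+1$ in absolute value on $|z|\le\frac12$. Gronwall's inequality along radii gives
$$|v|_{1/2}\le C\max_{i<m}|u_i(0)|.$$
Finally, $|v|_1\le2^N|v|_{1/2}$, because $v$ has degree less than $N$. QED
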